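# How Many EM Iterations Does the Cox Model with Interval-Censored Data Need?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Cox model for interval-censored data is usually fitted by an EM algorithm that is stopped before it converges, whereas the available theory concerns exact maximizers. We analyze the iterates themselves, allowing a lasso penalty and exponentially many covariates. After $K$ iterations, the squared error of the regression coefficients is of order $K^{-2}+s\log p/n$, and the term $K^{-2}$ cannot be improved. In fixed dimension, $\sqrt n$ iterations is the threshold for semiparametric efficiency. For current status data, these results hold from any starting value of the coefficients. For mixed case censoring, they hold from any consistent one. We also show that the algorithm smooths the baseline hazard as a kernel of bandwidth $K^{-1/2}$ would. For a Lipschitz hazard, stopping after $n^{2/5}$ iterations estimates the cumulative hazard at the minimax rate $n^{-2/5}$, faster than the cube-root rate of the estimator that the algorithm was designed to compute.

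*Key words and phrases:* Cox model, early stopping, EM algorithm, interval censoring, iteration complexity, ultra-high dimension.

## 1. Introduction

The onset of a chronic disease is often known only to lie between two examinations. Cox regression with such data has no partial likelihood, so the baseline hazard must be estimated along with the coefficients. The standard tool is an EM algorithm with latent Poisson variables (Wang et al., 2016; Zeng, Mao and Lin, 2016). Pak et al. (2024) added a penalty to this algorithm and used it to select variables in a genome-wide study with current status outcomes.

The theory behind these methods describes maximizers of the likelihood. Huang (1996) and Zeng, Mao and Lin (2016) proved that the nonparametric maximum likelihood estimator (NPMLE) is efficient for the coefficients and converges at rate $n^{-1/3}$ for the cumulative hazard. Pak et al. (2024) proved that some local maximizer of the penalized likelihood has the oracle property. They noted that this does not cover the output of their algorithm, which makes at most 101 iterations per tuning value. To our knowledge, no statistical guarantee is available for the iterates.

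General results on EM do not fill this gap. Balakrishnan, Wainwright and Yu (2017) and Yi and Caramanis (2015) require a contraction, which fails here because almost all information on fine features of the hazard is missing. The $1/K$ bounds in the tradition of Csiszár and Tusnády (1984) require convexity, and without it they give only approximate stationarity (Kunstner, Kumar and Schmidt, 2021). Wu and Zhou (2019) obtained a $\sqrt n$ iteration count for a parametric Gaussian mixture. Cheng (2010) counted Newton steps in semiparametric models, but each of those steps needs the exact profile likelihood.

We prove four results about the iterates.

1. The minimax rate for sparse coefficients is reached after about $\{n/(s\log p)\}^{1/2}$ iterations. For current status data, no initial estimator is needed.
2. In fixed dimension, the output is efficient when $\sqrt n\ll K\ll n^{2/3}$. This yields the oracle property for a computed estimator.
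3. If $K\ll\sqrt n$, the output can have a bias of order $1/K$, so the threshold is sharp.
4. Early stopping gives minimax rates for the baseline hazard and its integral, without a sieve, kernel or roughness penalty.

Early stopping is known to be optimal for least squares boosting (Raskutti, Wainwright and Yu, 2014), including versions for interval-censored responses (Bian, Yi and He, 2026). Its regularizing effect on EM in linear inverse problems was studied by Resmerita, Engl and Iusem (2007) and Mordant et al. (2026). For current status data, Groeneboom, Jongbloed and Witte (2010) obtained the rate $n^{-2/5}$ by explicit smoothing.

Our proofs borrow three ideas: the entropy potential of Csiszár and Tusnády (1984), the concavity of the log likelihood in $(\beta,\log\Lambda)$ (Pratt, 1981), and the composition of the least favorable direction with the current baseline estimate (Huang, 1996; Murphy and van der Vaart, 2000). The main difficulty is that the potential and the concavity belong to different parametrizations.

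Section 2 defines the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

We write $\mathbb P_n$ for the empirical measure, $P$ for the true law, and $f(x,y]=f(y)-f(x)$. For a vector $b$, $\|b\|_q$ is the $\ell_q$ norm and $\|b\|_Z^2=E(b^\top Z)^2$. For a function $f$, $\|f\|_I$ is the $L_2(I)$ norm. The symbol $\operatorname{Ave}$ denotes the average over the integers $k\in(K/2,K]$.

## 2. Methodology

### 2.1 Set-up

Given covariates $Z\in\mathbb R^p$, the failure time $T$ has hazard $\lambda_*(t)e^{\beta_*^\top Z}$. Let $\Lambda_*(t)=\int_0^t\lambda_*$. A subject is inspected at times $V_1<\dots<V_J$, where $J\ge1$ and the times are independent of $T$ given $Z$. Put $V_0=0$ and $V_{J+1}=\infty$. We observe $n$ independent copies of $(L,R,Z)$, where $(L,R]$ is the interval $(V_{j-1},V_j]$ that contains $T$. The case $J=1$ is current status data.

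Let $\Delta=1\{R<\infty\}$. Let $U=R$ if $\Delta=1$, and $U=L$ otherwise.

### 2.2 Likelihood

For a parameter $\xi=(\beta,\Lambda)$ with hazard $\lambda=\Lambda'$, write
$$\mu=e^{\beta^\top Z}\Lambda(L,R],\qquad F=1-e^{-\mu},\qquad w=e^{\beta^\top Z}/F,\qquad W=W(\mu)=\mu/F.$$
The normalized log likelihood and the penalized criterion are
$$\ell_n(\xi)=\mathbb P_n\{-e^{\beta^\top Z}\Lambda(L)+\Delta\log F\},\qquad \mathcal C(\xi)=\ell_n(\xi)-\operatorname{pen}(\beta).$$
Here $\operatorname{pen}(\beta)$ is $\theta$ times the $\ell_1$ norm of a chosen set of coordinates, which may be empty. Let $s\ge1$ bound the number of coordinates that are unpenalized or nonzero in $\beta_*$.

### 2.3 The penalized EM algorithm

The complete data of a subject are a Poisson process on $[0,U]$ with intensity $\iota(t)=\lambda(t)e^{\beta^\top Z}$. Define
$$N_\xi(t)=\mathbb P_n[\Delta1\{L<t\le R\}w],\qquad S_\xi(t)=\mathbb P_n[1\{t\le U\}e^{\beta^\top Z}].$$
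A subscript $k$ or $*$ means evaluation at the $k$th iterate or at the truth. The E-step produces
$$Q_k(\xi)=\mathbb P_n\int_0^U\big[\Delta1\{t>L\}\,w_k\lambda_k(t)\log\iota(t)-\iota(t)\big]dt.$$
The M-step maximizes $Q_k-\operatorname{pen}$ subject to $\|\beta\|_1\le B$. This gives
$$\beta_{k+1}\in\arg\max_{\|\beta\|_1\le B}\Big\{\mathbb P_n(\Delta W_k\beta^\top Z)-\int\lambda_kN_k\log S_\xi\,dt-\operatorname{pen}(\beta)\Big\},\qquad \lambda_{k+1}=\frac{\lambda_kN_k}{S_{k+1}}.\tag{2.1}$$
We start from $\lambda_0\equiv1$ and leave $\lambda$ unchanged beyond $\max_iU_i$.

The functions $N$ and $S$ are constant between consecutive observed endpoints. So (2.1) is the usual finite algorithm, with the mass at each endpoint initialized at its distance from the preceding endpoint.

Let $\gamma_k=\mathcal C(\xi_{k+1})-\mathcal C(\xi_k)\ge0$. After $K$ iterations we report $\hat\beta_K$, which may be either of the following:

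- the average $\operatorname{Ave}\beta_k$;
- the iterate $\beta_k$ with the smallest $\gamma_k$ among $k\in(K/2,K]$.

## 3. Theoretical properties

The law of the data may change with $n$, subject to the following conditions. The positive constants $B,C_0,\zeta,\tau,\eta$ are fixed.

**Condition 1.** $\|\beta_*\|_1\le B$, and $C_0^{-1}\le\lambda_*\le C_0$ on $[0,\tau]$.

**Condition 2.** $\|Z\|_\infty\le1$ and $EZ=0$. For every $b$, $\|b\|_2\le C_0\|b\|_Z$ and $E(b^\top Z)^4\le C_0\|b\|_Z^4$.

**Condition 3.** The inspections lie in $[\zeta,\tau]$ and are at least $\eta$ apart. Given $Z=z$, $V_1$ has density $q_1(y\mid z)$ on $[\zeta,\tau]$, and the pairs $(V_{j-1},V_j)$, $2\le j\le J$, have intensity $q_2(x,y\mid z)$ on $[\zeta,\tau]^2$. For every $z$, both functions are bounded by $C_0$ and are $C_0$-Lipschitz, and
$$q_1(y\mid z)+\int q_2(x,y\mid z)\,dx\ge C_0^{-1}.$$

**Condition 4.** The starting value satisfies $\|\beta_0\|_1\le B$, and one of the following holds.

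(a) $J=1$.

(b) $\|\beta_0-\beta_*\|_Z=o_P(1)$, and $\beta$ is held at $\beta_0$ during the first $k_0$ iterations. Here $k_0$ is any fixed integer above a constant determined by Conditions 1–3.

Conditions 1 and 3 are versions of the usual conditions for this model, made uniform in the dimension. The inspections may depend on all the covariates, and the hazard need not be continuous. Condition 4(a) allows any start, including $\beta_0=0$.

A start for Condition 4(b) is obtained from a concave program. Maximize $\ell_n$ over $\|\beta\|_1\le B$ and over $\log\Lambda$ piecewise linear on $[\zeta,\tau]$, with a diverging number of equally spaced knots, values in $[-C,C]$ and slopes in $[1/C,C]$, for a large $C$. Its consistency follows from Lemmas 1(i) and 2(i).

Throughout, let
$$\epsilon_n=\{\log(2p)/n\}^{1/2},\qquad \nu=n^{-2/3}+s\theta^2.$$

### 3.1 Properties of the coefficient iterates

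**Theorem 1.** *Assume Conditions 1–4 and fix $\alpha\in(0,1)$. There are constants $C_\theta,c_0,C'$ with the following property. If $\theta\ge C_\theta\epsilon_n$ and $s\theta^2\to0$, then for large $n$, with probability at least $1-\alpha$, simultaneously for all $1\le K\le c_0/\nu$,*
$$\|\hat\beta_K-\beta_*\|_2^2+\operatorname{Ave}\|\beta_k-\beta_*\|_2^2\le C'\big(K^{-2}+s\theta^2\big).$$

**Theorem 2.** *Assume Conditions 1–4, with $p$ fixed, no penalty, and $\|\beta_*\|_1\le B-C_0^{-1}$. Let $\mathcal I$ be the efficient information for $\beta$. If $\sqrt n\ll K\ll n^{2/3}$, then*
$$\sqrt n\,\mathcal I^{1/2}(\hat\beta_K-\beta_*)\stackrel d\longrightarrow N(0,I_p).$$

**Theorem 3.** *Let $J=1$, let $V_1$ be uniform on $[1,2]$, and let $Z$ be an independent uniform sign. Take $\beta_*=1$, $B=2$ and no penalty. Suppose that $K\to\infty$ and $K=o(\sqrt n)$. For every $\alpha\in(0,1)$ there are constants $\Gamma,c>0$ such that, if*
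$$\lambda_*(t)=1+\tfrac12\cos(\Gamma\sqrt K\,t),$$
*then for large $n$, with probability at least $1-\alpha$, every starting value gives*
$$\operatorname{Ave}\beta_k\le\beta_*-c/K.$$

**Corollary 1.** *Assume Conditions 1–4, with $s$ and the nonzero coefficients fixed, $\|\beta_*\|_1<B$ and $\log p=o(n)$. Choose $\epsilon_n\ll\theta\to0$ and $1\ll K\ll1/\nu$. Select the coordinates of $\hat\beta_K$ that exceed $t_n$ in absolute value, where $K^{-1}+\theta\ll t_n\to0$, and refit them as in Theorem 2. Then the true model is selected with probability tending to one, and the refitted estimator has the efficient normal limit of that model.*

With $\theta\asymp\epsilon_n$, Theorem 1 gives the rate $s\log p/n$ at $K\asymp\{n/(s\log p)\}^{1/2}$, which lies in the permitted range. By Lemma 1(i), the Kullback–Leibler divergence is at most quadratic in the parameters. The standard Fano argument (Tsybakov, 2009, Chapter 2) therefore shows that this rate is minimax when $p\ge s^2$ and $s\epsilon_n$ is small.

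Theorems 2 and 3 apply to the same class of models, so $\sqrt n$ is the worst-case threshold for efficiency. The bias in Theorem 3 appears even if the algorithm starts at $\beta_*$.

### 3.2 Properties of the baseline iterates

Fix compact intervals $I'$ and $I$ in $(\zeta,\tau)$, with $I'$ in the interior of $I$. Let
$$\omega(h)=\sup_{|y|\le h}\|\lambda_*(\cdot+y)-\lambda_*\|_I.$$

**Theorem 4.** *Under the assumptions of Theorem 1, let $K\to\infty$ with $K\le c_0/\nu$ and $K\le\{n/\log(pn)\}^{2/3}$. Put $h=K^{-1/2}$. For large $n$, with probability at least $1-2\alpha$,*
$$\operatorname{Ave}\|\Lambda_k-\Lambda_*\|_{I'}^2+h^2\big\|\sqrt{\lambda_K}-\sqrt{\lambda_*}\big\|_{I'}^2\le C'\Big\{h^2\omega(h)^2+h^4+\frac1{nh}+s\theta^2\Big\}.$$

The first three terms form the usual risk bound for a second-order kernel smoother of bandwidth $h$. Only the smoothness of $\lambda_*$ near $I$ matters. The bound concerns the errors of individual iterates, so the smoothing is not produced by averaging.

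Suppose that $\lambda_*$ is Hölder of order $a\in(0,1]$, that $p$ grows at most polynomially, and that $s\theta^2$ is negligible. Then $K\asymp n^{2/(2a+3)}$ gives the rate $n^{-(a+1)/(2a+3)}$ for the cumulative hazard and $n^{-a/(2a+3)}$ for the hazard. Both rates are minimax, by Lemma 1(i) and the standard Assouad construction. By contrast, the current status NPMLE has exact rate $n^{-1/3}$ however smooth the hazard is (Groeneboom and Wellner, 1992). If $p$ is fixed and $a<1/2$, the same unpenalized run is also efficient for $\beta$.

## 4. Discussion

The number of EM iterations acts as a statistical tuning parameter. It contributes an error of order $1/K$ to the coefficients and sets a bandwidth $K^{-1/2}$ for the baseline.

Our analysis has several limits. We use an exact M-step over an $\ell_1$ ball and a constant initial hazard. Pak et al. (2024) use one cycle of coordinate descent and equal initial masses on the maximal intersections, and they also treat nonconvex penalties. The sharp bounds for $\beta$ and $\Lambda$ hold for averaged, selected or typical iterates, and are not proved for every iterate. The constant obtained under Condition 4(a) does not depend on $n$ or $p$, but it is very large. Finally, we do not know whether an arbitrary start suffices when $J>1$.

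## Supplementary Material: Proofs of the Theoretical Results

### S1. Notation and preliminary lemmas

Decreasing $\eta$ if necessary, assume $\eta\le\min\{\zeta,(\tau-\zeta)/2\}$. Put $t_0=\tau-\eta/2$ and $\tau_n=\tau-\log^2n/n$. Let $\Xi=\Xi(M,m)$ be the set of $\xi$ such that
$$\|\beta\|_1\le B,\qquad \Lambda(\tau_n)\le M,\qquad \Lambda(\tau)\le M\log^3n,\qquad \inf_{0\le t\le\tau-\eta}\Lambda(t,t+\eta]\ge m.$$

**Constants.** The constants $c,C$, and those hidden by $\lesssim$ and $O(\cdot)$, depend only on Conditions 1–3 and $M$. Constants $C'$ may also depend on $m$ and $\alpha$. Keeping the two kinds apart prevents a circular choice of constants.

**Truncation.** In every population quantity, $\Lambda$ is replaced by $\Lambda\wedge2M$. With this convention, put
$$b=\beta-\beta_*,\qquad u=\Lambda-\Lambda_*,\qquad d^2=\|b\|_Z^2+\|u\|^2,$$
where $\|\cdot\|$ is the norm of $L_2[\zeta,\tau]$.

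**Population quantities.** Define
$$\mathcal Q\varphi=E\sum_{j=1}^J1\{T>V_{j-1}\}\varphi(V_{j-1},V_j,Z)=E\iint\bar q(x,y,Z)\varphi(x,y,Z)\,\mathfrak m(dx)\,dy.$$
Here $\mathfrak m$ is a unit mass at $0$ plus Lebesgue measure on $[\zeta,\tau]$, and $\bar q$ is bounded and Lipschitz in the inspection times. Under $\mathcal Q$, the quantities $\mu,F,w,W$ refer to the interval $(x,y]$. The population versions of $\ell_n,N,S$ are
$$\bar\ell=\mathcal Q\{F_*\log F-(1-F_*)\mu\},\quad \bar N(t)=\mathcal Q[1\{x<t\le y\}F_*w],\quad \bar S(t)=\mathcal Q[1\{x<t\le y\}e^{\beta^\top Z}].$$
Note that $\bar N_*=\bar S_*$.

For $a\in\mathbb R^p$ and Lipschitz $H$ with $H(0)=0$, let $\psi_\xi(a,H)$ be the score at $t=0$ of the path $(\beta+ta,\ \lambda e^{tH'(\Lambda)})$. The derivative of $\Lambda$ along this path is $H\circ\Lambda$. For functions $f,u$ on $[\zeta,\tau]$, set to zero at $0$, the information form is
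$$\langle(a,f),(b,u)\rangle=\mathcal Q\Big[\frac{e^{2\beta_*^\top Z}}{e^{\mu_*}-1}\,(f+a^\top Z\Lambda_*)(x,y]\;(u+b^\top Z\Lambda_*)(x,y]\Big].$$

**Lemma 1.** *For $\xi\in\Xi$ the following hold.*

(i) *$cd^2\le\bar\ell(\xi_*)-\bar\ell(\xi)\le C'd^2$, and $\langle(a,f),(a,f)\rangle\ge c(\|a\|_Z^2+\|f\|^2)$.*

(ii) *$|P\psi_\xi(a,H)+\langle(a,H\circ\Lambda_*),(b,u)\rangle|\lesssim(\|a\|_Z+\operatorname{Lip}H)\,d^2$.*

(iii) *$\langle(0,f),(0,u)\rangle=\int f\mathcal Au$, where $\mathcal Au=A_0u-\int A_1(\cdot,y)u(y)dy$, the functions $A_0,A_1$ are bounded and Lipschitz, and $A_0\ge c$. The inverse of $\mathcal A$ is bounded on Lipschitz functions.*

(iv) *For every $a$ there is $H_a$ with $\operatorname{Lip}H_a\lesssim\|a\|_Z$ such that $\langle(a,-H_a\circ\Lambda_*),(b,u)\rangle=a^\top\mathcal Ib$ for all $(b,u)$. Moreover, $a^\top\mathcal Ia\ge c\|a\|_Z^2$.*

*Proof.* (i) The difference of log likelihoods is $\mathcal Q$ applied to a Bernoulli divergence. This divergence lies between $c(\mu-\mu_*)^2$ and $C'(\mu-\mu_*)^2$, which gives the upper bound. Since $J$ is bounded, we may sum the increments and use the lower bound in Condition 3 to get
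$$\mathcal Q(\mu-\mu_*)^2\gtrsim E\int_\zeta^\tau\big(e^{\beta^\top Z}\Lambda-e^{\beta_*^\top Z}\Lambda_*\big)^2dt\gtrsim d^2.\tag{S.1}$$
For the last step, note that $E(\Lambda-\Lambda_*e^{-b^\top Z})^2\ge\Lambda_*^2\operatorname{var}(e^{-b^\top Z})\gtrsim\|b\|_Z^2$. The bound on $u$ then follows from the triangle inequality. The information form is handled by the same summation and $EZ=0$.

(ii) We have
$$P\psi_\xi(a,H)=\mathcal Q\Big[(F_*-F)\cdot W\Big\{a^\top Z+\frac{(H\circ\Lambda)(x,y]}{\Lambda(x,y]}\Big\}\Big].$$
Put $e=|b^\top Z|+|u(x)|+|u(y)|$. The first factor equals its linearization up to $O(e^2)$. The second factor is $O(|a^\top Z|+\operatorname{Lip}H)$, however small $\Lambda(x,y]$ is. It differs from its value at $\xi_*$ by $O\{(|a^\top Z|+\operatorname{Lip}H)e\}$: use smoothness when $e$ is small and boundedness otherwise. Multiply the factors and apply the moment bound in Condition 2.

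(iii) Expanding the product of increments gives the form of $\mathcal A$. By (i), $\mathcal A$ has a bounded inverse on $L_2$. If $\mathcal Af=g$, then $f=(g+\int A_1f)/A_0$, which gives the Lipschitz bound.

(iv) We have $\langle(0,f),(a,0)\rangle=\int fg_a$, where $g_a$ has Lipschitz norm $O(\|a\|_Z)$. The function $\mathcal A^{-1}g_a$ is the least favorable direction. Define $H_a$ by $H_a\circ\Lambda_*=\mathcal A^{-1}g_a$ on $[\zeta,\tau]$. Extend it linearly down to $H_a(0)=0$, and by a constant above $\Lambda_*(\tau)$. The claims follow from orthogonality and (i). ∎

**Lemma 2.** *For large $n$, with probability at least $1-\alpha$, the following hold uniformly in $\xi\in\Xi$, $a$ and $H$.*

(i) *$|(\ell_n-\bar\ell)(\xi)-(\ell_n-\bar\ell)(\xi_*)|\le C'(n^{-1/3}d+n^{-2/3}+\epsilon_n\|b\|_1)$.*

(ii) *$|(\mathbb P_n-P)\psi_\xi(a,H)|\le C'\epsilon_n(\|a\|_1+\operatorname{Lip}H)$ and $|(\mathbb P_n-P)(a^\top Z)^2|\le C'\epsilon_n\|a\|_1^2$.*

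(iii) *$\|N-\bar N\|_\infty+\|S-\bar S\|_\infty\le C'\epsilon_n$. The same bound holds for $\mathbb P_n-P$ applied to $|e^{\beta^\top Z}\Lambda(U)-e^{\tilde\beta^\top Z}\tilde\Lambda(U)|$, where $\tilde\xi\in\Xi$.*

(iv) *At most $C\log^2n$ subjects have $U>\tau_n$. For $t\in[t_0,\tau_n]$, both $\mathbb P_n(\Delta=0,U\ge t)$ and $\mathbb P_n(U\ge t)$ are of exact order $\tau-t$.*

*Proof.* An inspection after $t_0$ must be the last one, so the population probabilities in (iv) are of order $\tau-t$. Chernoff bounds at dyadic distances from $\tau$ give (iv) with probability tending to one. Truncating $\Lambda$ then changes the empirical averages by terms of order $\log^5n/n$, which are negligible. So we may assume $\Lambda\le2M$.

We use the vector contraction inequality (Maurer, 2016). For 1-Lipschitz functions $\varphi_i$ on Euclidean space and independent random signs,
$$E\sup_x\sum_i\sigma_i\varphi_i(x_i)\le\sqrt2\,E\sup_x\sum_{i,j}\sigma_{ij}x_{ij}.$$
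Apart from factors that are coordinates of $Z$, each function in (ii) and (iii) is a bounded Lipschitz function of finitely many arguments. Each argument is a linear predictor or a function of bounded variation of $L$, $R$ or $U$. These have Rademacher complexity $O(\epsilon_n)$ and $O(n^{-1/2})$, respectively. Symmetrization, the bounded differences inequality and a union bound over coordinates give (ii) and (iii).

For (i), changing $\beta$ to $\beta_*$ costs $C'\epsilon_n\|b\|_1$ by (ii). The remaining class is uniformly bounded and has $\delta$-bracketing entropy at most $C'/\delta$. For such a class and $\delta\ge n^{-1/3}$, the members of $L_2(P)$ norm at most $\delta$ satisfy
$$E\sup|\mathbb P_n-P|\le C'(\delta/n)^{1/2}\tag{S.2}$$
(van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2). Apply Markov's inequality on the shells $\|u\|\asymp2^jn^{-1/3}$ and sum over $j$. ∎

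From now on we work on this event. Define the potential
$$D_k=\int(\lambda_kS_k-\lambda_*N_*\log\lambda_k)\,dt-\mathbb P_n(\Delta W_*\beta_k^\top Z).$$
It is finite because $\lambda_k>0$ wherever $N_*>0$. For a constant $c_1$ to be chosen, say that iterate $k$ has property (H) if
$$\Lambda_k(L_i,R_i]\ge c_1\quad\text{whenever }t_0<R_i<\infty.\tag{H}$$

**Lemma 3.**

(i) *$D_{k+1}-D_k\le\ell_n(\xi_k)-\ell_n(\xi_*)+C\|b_{k+1}\|_Z^2+C'\epsilon_n\|b_{k+1}\|_1$. Also $D_0\le C_1$ and $D_{k+1}\le D_k+C_1$, where $C_1$ depends only on Conditions 1–3.*

(ii) *$\int N_*|\log\lambda_k|\le CD_k+C$, with $C$ independent of $M$. Hence, if $D_k\le\bar D$, every subinterval of $[0,t_0]$ of length $\eta/2$ has $\Lambda_k$-mass at least some $m(\bar D)>0$.*

(iii) *There is $M=M(c_1)$ such that, if $k\le n$ and all earlier iterates have property (H), then $\Lambda_k(\tau_n)\le M$ and $\Lambda_k(\tau)\le M\log^3n$.*

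*Proof.* (i) Let $\sigma(\xi)=\int(N-S)d\Lambda$ and $\Psi(\mu)=\log(e^\mu-1)-W(\mu)$. Then $\ell_n-\sigma=\mathbb P_n\Delta\Psi(\mu)$ and $\Psi'(\mu)=W(\mu)/(e^\mu-1)$. Since $W$ is increasing,
$$-W(\tilde\mu)\log\frac F{\tilde F}+\Psi(\mu)-\Psi(\tilde\mu)=\int_{\tilde\mu}^{\mu}\frac{W(x)-W(\tilde\mu)}{e^x-1}\,dx\ge0.\tag{S.3}$$
By (2.1),
$$D_k-D_{k+1}=-\sigma_k+\int\lambda_*N_*\Big(\log\frac{N_k}{N_*}+\log\frac{N_*}{S_*}-\log\frac{S_{k+1}}{S_*}\Big)+\mathbb P_n\Delta W_*(b_{k+1}-b_k)^\top Z.$$
By Jensen's inequality at each $t$, followed by (S.3), the first logarithm contributes at least
$$\mathbb P_n\Delta W_*\log(w_k/w_*)\ge\mathbb P_n\Delta W_*b_k^\top Z+\{\ell_n(\xi_*)-\sigma_*\}-\{\ell_n(\xi_k)-\sigma_k\}.$$
The second logarithm contributes at least $\sigma_*$. Therefore
$$D_k-D_{k+1}\ge\ell_n(\xi_*)-\ell_n(\xi_k)+\mathbb P_n\Delta W_*b_{k+1}^\top Z-\int\lambda_*N_*\log(S_{k+1}/S_*).$$
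The right side is at least $-C_1$, because $\ell_n\le0$ and the linear predictors are bounded.

For the sharper bound, use $\log x\le x-1$. Replace $N_*$ by $S_*$, at cost $C'\epsilon_n\|b_{k+1}\|_1$, and expand the exponential. The last two terms are then at least
$$\mathbb P_n\psi_{\xi_*}(b_{k+1},0)-C\,\mathbb P_n(b_{k+1}^\top Z)^2-C'\epsilon_n\|b_{k+1}\|_1.$$
Lemma 2(ii) completes the proof of (i).

(ii) The first claim follows from $N_*\lesssim S_k$. The second follows from Jensen's inequality, since $N_*\ge c$ on $[0,t_0]$.

(iii) We have $\ell_n(\xi_k)\ge\mathcal C(\xi_0)\ge-C$. The subjects right-censored after $t_0$ therefore force $\Lambda_k(t_0)\le C$. Put $y_k(t)=\lambda_kS_k/\mathbb P_n(U\ge t)$. Then $y_k\asymp\lambda_k$ and $y_{k+1}=y_kN_k/S_k$.

On $(t_0,\tau_n]$, the multiplier $N_k/S_k$ is bounded, by (H). Every finite interval $(L_i,R_i]$ that contains such a point $t$ also contains $(t_0,t]$. By Lemma 2(iv), a fixed fraction of $S_k(t)$ comes from right-censored subjects. So the multiplier is at most $1-c$ once $\int_{t_0}^ty_k$ exceeds a large constant. Hence
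$$\int_{t_0}^{\tau_n}y_{k+1}\le C+(1-c)\int_{t_0}^{\tau_n}y_k,$$
which bounds $\Lambda_k(\tau_n)$.

The endpoints divide $(\tau_n,\max_iU_i]$ into $O(\log^2n)$ cells. The integral $x_k$ of $y_k$ over a cell satisfies $x_{k+1}\le x_k/(1-e^{-cx_k})$. Its increase is thus at most $1/c$ per step, and at most $1/n$ once $x_k\ge C\log n$. So $x_k\lesssim\log n$ for $k\le n$. ∎

We will also use two lower bounds on $\gamma_k$. By the EM inequality, $\gamma_k$ is at least the improvement in $Q_k-\operatorname{pen}$ at any feasible point. Updating $\lambda$ alone gives
$$\gamma_k\ge\int\Big(N_k\log\frac{N_k}{S_k}-N_k+S_k\Big)d\Lambda_k\ge c\int\frac{(N_k-S_k)^2}{N_k+S_k}\,d\Lambda_k.\tag{S.4}$$
Next, let $\xi_k\in\Xi$ and suppose that $\beta$ is not being held fixed. Let $\|\beta_k+a\|_1\le B$, $\operatorname{Lip}H\lesssim1$ and $0\le t\le1$. Expanding $Q_k$ along the path that defines $\psi$ gives
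$$\gamma_k\ge t\big\{\mathbb P_n\psi_{\xi_k}(a,H)+\operatorname{pen}(\beta_k)-\operatorname{pen}(\beta_k+a)\big\}-Ct^2\{\|a\|_Z^2+(\operatorname{Lip}H)^2\}-C't^2\epsilon_n\|a\|_1.\tag{S.5}$$
The second-order term was bounded using Lemma 2(ii) and (iv).

### S2. Proof of Theorem 1

Let $G_k=\mathcal C(\xi_*)-\mathcal C(\xi_k)$, which is nonincreasing. Lemma 4 shows that $G_k$ becomes small after a bounded number of iterations. Lemma 5 gives the rate from then on.

**Lemma 4.** *There is $c_1>0$ with the following property. For every $\varepsilon>0$ there is a constant $k_0$ such that, for large $n$, (H) holds for all $k\le k_0$ and $G_{k_0}\le\varepsilon$. Under Condition 4(b), any sufficiently long holding period serves as $k_0$.*

*Proof under Condition 4(b).* Take $c_1\le m(C_1+1)$. Suppose that $D_j\le C_1+1$ for all $j\le k$, where $k<k_0$. By Lemma 3, these iterates satisfy (H) and lie in $\Xi$. So $\ell_n(\xi_j)\le\ell_n(\xi_*)+o(1)$ by Lemmas 1 and 2. Lemma 3(i) gives $D_{k+1}\le D_0+o(1)$, and the induction continues. Summing Lemma 3(i) and using $D_{k_0}\ge-C$ gives $k_0G_{k_0}\le C$. ∎

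*Proof under Condition 4(a).* For $k\ge1$,
$$\int_0^t\lambda_kS_k=\int_0^t\lambda_{k-1}N_{k-1}\ge\mathbb P_n(R\le t).\tag{S.6}$$
So (H) holds for every $k$.

Fix an integer $\Gamma\ge2$ and a small $\gamma>0$. The sequence $\mathcal C(\xi_k)$ is nondecreasing and bounded. Hence there is a window $[i_0,i_*]=[\Gamma^j,\Gamma^{j+1}]$, with $j\le C/\gamma$, over which it increases by at most $\gamma$. Let $k_0$ be the largest possible value of $i_*$.

By Lemma 3, all iterates up to $k_0$ lie in a class $\Xi(M,m)$, where $M$ does not depend on $k_0$. Their empirical errors and penalties therefore vanish as $n\to\infty$. In this proof, $o(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $\gamma\to0$, uniformly over indices in $[i_0,i_*)$.

Put
$$r(t)=E\{q_1(t\mid Z)(F_*w-e^{\beta^\top Z})\},\qquad g(t)=\bar N(t)-\bar S(t)=\int_t^\tau r,\qquad t\in[\zeta,\tau].$$
For a function $\varphi$ on $[\zeta,\tau]$, let $d\varphi$ include an atom $\varphi(\zeta)$ at $\zeta$. Then $\int g\,d\varphi=\int r\varphi\,dt$.

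*Step 1: near stationarity.* By (S.4) and (S.5), for $k$ in the window,
$$\int|g_k|\,d\Lambda_k=o(1),\qquad \sup_{\|\beta\|_1\le B}\nabla_\beta\bar\ell(\xi_k)^\top(\beta-\beta_k)=o(1).\tag{S.7}$$
Choose a constant $x_0$ such that $r\Lambda\ge c$ wherever $\Lambda\le x_0$. Taking $\varphi=\Lambda_k(x_0-\Lambda_k)_+$ shows that $\int(x_0-\Lambda_k)_+dt=o(1)$.

In population quantities, we now replace $\Lambda_k$ by $\Lambda_k\vee x_0$. This has three effects.

- It decreases $\bar N_k$ and $g_k$, by an amount whose $d\Lambda_k$-integral is $O\{\int(x_0-\Lambda_k)_+\}=o(1)$.
- It changes the $d\Lambda_k$-integral of any Lipschitz function vanishing at $\tau$ by $o(1)$, as integration by parts shows.
- It changes $\nabla_\beta\bar\ell$ and $\bar\ell$ by $o(1)$. For $\bar\ell$ we use uniform integrability: (S.6) and $\Lambda_k(\zeta)\ge m$ give $\Lambda_k(t)\ge c(t-\zeta)$ for large $n$.

Thus (S.7) still holds, and the values $\bar\ell_k$ in the window agree up to $o(1)$. In addition, each $r_k$ is now bounded with bounded variation, and $\bar N_k\asymp\bar S_k\asymp\tau-t$. None of the constants in these bounds depends on $k_0$.

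*Step 2: an upper bound from the dynamics.* Let $v_l=\log(\bar N_l/\bar S_l)$, which is bounded. By (2.1), $\lambda_{l+1}S_{l+1}=\lambda_lS_l\cdot N_l/S_l$. So on $[0,\tau-\gamma]$,
$$\sum_{l=i}^{j-1}v_l\le\log\frac{\lambda_jS_j}{\lambda_iS_i}+o(1).\tag{S.8}$$
Integrate against $\lambda_iS_i\,dt$ and use $\log x\le x$. The function $\bar S_iv_l$ is Lipschitz and vanishes at $\tau$, so Step 1 gives
$$\sum_{l=i}^{j-1}\int\bar S_iv_l\,d\Lambda_i\le C+(j-i)\,o(1).\tag{S.9}$$

*Step 3: a local lower bound.* Define the distance $\rho=\rho(i,l)$ by $\rho^2=\|\beta_l-\beta_i\|_Z^2+\|\Lambda_l-\Lambda_i\|^2$. We claim that there is a constant $\delta_0>0$ such that
$$\int\bar S_iv_l\,d\Lambda_i\ge c\rho^2-o(1)\qquad\text{whenever }\rho\le\delta_0.\tag{S.10}$$

Write $f=\Lambda_l-\Lambda_i$, and let $[x]_\delta$ denote $x$ clipped to $[-\delta,\delta]$. Take $\delta=C\rho$, so that $|g_l-g_i|\le\delta$. For $k\in\{i,l\}$, integration by parts and the bounded variation of $r_k$ give
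$$\int r_k^2\,1\{|g_k|<\delta\}\,dt=-\int r_k\,([g_k]_\delta)'\,dt\lesssim\rho.$$
This has two consequences. First, $|g_l|\le|[g_l]_\delta|+|g_i|$ and $d\Lambda_i=d\Lambda_l-df$. By (S.7), integration by parts and Cauchy–Schwarz,
$$\int|g_l|\,d\Lambda_i\lesssim\rho^{3/2}+o(1).\tag{S.11}$$
Second, let $\varphi$ be a bounded Lipschitz function of $(\Lambda_i,\Lambda_l)$. Then $|d\varphi|\lesssim d\Lambda_i+d\Lambda_l$. Also $|g_i-[g_i]_\delta|\le\min(|g_i|,|g_l|)$. Hence
$$\Big|\int r_i\varphi\,dt\Big|\le\Big|\int(g_i-[g_i]_\delta)\,d\varphi\Big|+\int|r_i\varphi|\,1\{|g_i|<\delta\}\,dt\lesssim\rho^{1/2}\|\varphi\|_\infty+o(1).\tag{S.12}$$

We next separate the large values of $f$ from the small ones. Let $\Gamma_1$ be a large constant. Since $\int_0^\infty\int(|f|-\kappa)_+dt\,d\kappa\le\rho^2$, there is $\kappa\in[\rho,\Gamma_1\rho]$ such that $f^\sharp=f-[f]_\kappa$ satisfies
$$\kappa\int|f^\sharp|\le\rho^2/\log\Gamma_1.$$
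Let $\tilde\xi=(\beta_l,\ \Lambda_i+[f]_\kappa)$, and mark population quantities at $\tilde\xi$ with a tilde. Let "err" denote any term of size
$$O(\rho^2/\log\Gamma_1+\Gamma_1^3\rho^{5/2})+o(1).$$
We split $v_l=\log(\tilde N/\bar S_l)+\log(\bar N_l/\tilde N)$.

For the first part, we have $\bar S_i/\bar S_l=1+O(\rho)$ and $|\tilde g|\le|g_i|+C\kappa\bar S_i$. So
$$\bar S_i\log(\tilde N/\bar S_l)=\tilde g+O(\kappa|\tilde g|+|g_i|).$$
Since $|\tilde g-g_l|\lesssim\int|f^\sharp|$, (S.11) yields
$$\int\bar S_i\log(\tilde N/\bar S_l)\,d\Lambda_i=\int\tilde r\Lambda_i\,dt+\text{err}.$$

For the second part, Jensen's inequality gives
$$\log\frac{\bar N_l}{\tilde N}(t)\ge\frac1{\tilde N(t)}\int_t^\tau E\{q_1F_*\tilde w\log(w_l/\tilde w)\}\,dy.$$
The integrand is $O(|f^\sharp|)$, and $\bar S_i/\tilde N=1+O(\kappa+|g_i|/\bar S_i)$. Integrate against $\bar S_i\,d\Lambda_i$, exchange the integrals, and use $\Lambda_i=\tilde\Lambda+O(\kappa)$. Up to err, the result is
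$$\int E\{q_1F_*\tilde W\log(w_l/\tilde w)\}\,dt.$$
The points $\tilde\xi$ and $\xi_l$ have the same $\beta$, and the right side of (S.3) is at least $c(\mu-\tilde\mu)^2$ in the present range. By (S.3) and (S.7), the last display is therefore at least
$$\tilde\ell-\int\tilde r\tilde\Lambda\,dt-\bar\ell_l+c\|f^\sharp\|^2-o(1).$$
Adding the two parts,
$$\int\bar S_iv_l\,d\Lambda_i\ge\int\tilde r(\Lambda_i-\tilde\Lambda)\,dt+\tilde\ell-\bar\ell_l+c\|f^\sharp\|^2+\text{err}.\tag{S.13}$$

Now let $\varphi=\Lambda_i-\tilde\Lambda-\tilde\Lambda\log(\Lambda_i/\tilde\Lambda)$, which is $O(\kappa^2)$. Since $\tilde r=r_i+O(\kappa)$, (S.12) gives $\int\tilde r\varphi\,dt=\text{err}$. On bounded sets, $\bar\ell$ is strongly concave in $(\beta,\log\Lambda)$, because $\log\{1-\exp(-e^x)\}$ is concave and $-e^x$ is strongly concave there. Thus
$$\int\tilde r\tilde\Lambda\log\frac{\Lambda_i}{\tilde\Lambda}\,dt+\nabla_\beta\bar\ell(\tilde\xi)^\top(\beta_i-\beta_l)\ge\bar\ell_i-\tilde\ell+c\big(\|\beta_i-\beta_l\|_Z^2+\|[f]_\kappa\|^2\big).$$
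By (S.7), the gradient term is at most $C\rho\int|f^\sharp|+o(1)$, which is err. So (S.13) is at least $\bar\ell_i-\bar\ell_l+c\rho^2+\text{err}$. Choosing $\Gamma_1$ large and then $\delta_0$ small proves (S.10).

*Step 4: the iterates do not drift.* The function $Q_k-\operatorname{pen}$ is concave in $(\beta,\log\lambda)$. Optimality of the M-step therefore gives
$$\gamma_k\ge\mathbb P_n\int_0^U\{\iota_{k+1}\log(\iota_{k+1}/\iota_k)-\iota_{k+1}+\iota_k\}\,dt.$$
Hence $\mathbb P_n\int_0^U|\iota_{k+1}-\iota_k|=o(1)$. Lemma 2(iii) and the argument for (S.1) then give $\rho(k,k+1)=o(1)$.

Fix $\delta_1\le\delta_0/3$. Let $i_{j+1}$ be the first index in $(i_j,i_*)$ at distance at least $\delta_1$ from $i_j$, and let $i_{j+1}=i_*$ if there is none. Suppose that $i_{j+1}<i_*$. Then $i_{j+1}-i_j\to\infty$ as $\gamma\to0$, and all indices in $[i_j,i_{j+2})$ are within distance $3\delta_1$ of $i_j$.

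Apply (S.9) and (S.10) on $[i_j,i_{j+2})$ and on $[i_{j+1},i_{j+2})$. Since $\delta_1^2\le2\rho(i_j,l)^2+2\rho(i_{j+1},l)^2$ for every $l$, we obtain
$$\delta_1^2(i_{j+2}-i_{j+1})\le C+(i_{j+2}-i_j)\,o(1).$$
For small $\gamma$, each gap is thus at most half the preceding one. The gaps add up to $i_*-i_0$, so
$$i_1-i_0\ge(i_*-i_0)/2\ge\Gamma i_0/4.$$

*Step 5: a point that does not drift is nearly optimal.* On $[\zeta,\tau-\gamma]$ we have $N_l/S_l\ge c$ for all $l\le k_0$. For $(i,j)=(i_0,i_1)$, the right side of (S.8) is therefore at most $Ci_0+\lambda_{i_1}$. Also $\bar S_{i_0}(v_l-v_{i_0})=O(\delta_1)$ for $i_0\le l<i_1$. Divide (S.8) by $i_1-i_0$ and integrate its positive part against $\bar S_{i_0}dt$. This gives
$$\int(g_{i_0})_+\,dt\lesssim\delta_1+1/\Gamma+o(1).$$
Concavity in $(\beta,\log\Lambda)$ and (S.7) now give
$$\bar\ell_*-\bar\ell_{i_0}\le\int g_{i_0}\,d\Big(\Lambda_{i_0}\log\frac{\Lambda_*}{\Lambda_{i_0}}\Big)+o(1)\le C\int(g_{i_0})_+\,dt+o(1).$$
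Choose $\delta_1$ and $\Gamma$, and then $\gamma$, so that $G_{k_0}\le G_{i_0}\le\varepsilon$. ∎

**Lemma 5.** *Let $\mathcal E_k=\|b_k\|_Z^2+\theta\|b_k\|_1$. The constants can be chosen so that, for all $k\le2c_0/\nu$, we have $\xi_k\in\Xi$, $D_k\le C'$, and*
$$\mathcal E_k\le C'(\gamma_k+d_k^4+s\theta^2)\quad(k\ge k_0),\tag{S.14}$$
$$(k+1)d_k^2+\sum_{j\le k}d_j^2+\sum_{j\le k}(j+1)\gamma_j\le C'.\tag{S.15}$$

*Proof.* We first derive three inequalities for iterates in $\Xi(M,m)$, taking $C_\theta$ large in terms of $m$. Sparsity and Condition 2 give
$$\operatorname{pen}(\beta)-\operatorname{pen}(\beta_*)\ge\theta\|b\|_1-C\theta\sqrt s\,\|b\|_Z.$$
Together with Lemmas 1(i), 2(i) and 3(i), this gives
$$G_k\ge cd_k^2-C'\nu,\qquad D_{k+1}-D_k\le-cd_k^2+C'\nu+C(\mathcal E_k+\mathcal E_{k+1}).\tag{S.16}$$
Next apply (S.5) with $a=-b_k$ and $H=H_{b_k}$. By Lemmas 1 and 2,
$$\gamma_k\ge t\big\{c\|b_k\|_Z^2+\tfrac12\theta\|b_k\|_1-C\|b_k\|_Z(d_k^2+\theta\sqrt s)\big\}-Ct^2\|b_k\|_Z^2.$$
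A small constant $t$ gives (S.14), with a constant $C$ that does not depend on $m$.

We now choose the constants in order. Take $c_1$ from Lemma 4, small enough that (H) holds whenever $d_k$ is below a fixed constant. This is possible because $\Lambda_k$ is monotone and the intervals in (H) contain $(\tau-\eta,t_0]$. Take $M=M(c_1)$, then a small $\varepsilon$, and then $k_0$ from Lemma 4. Put $\bar D=C_1(k_0+1)+1$ and $m=m(\bar D+2C_1)$. Choose $C_\theta$ and $c_0$ last.

Suppose that $k\ge k_0$, and that (H) and $D_j\le\bar D$ hold for all $j\le k$. By Lemma 3, $\xi_{k+1}\in\Xi$. Since $G_{k+1}\le\varepsilon$, (S.16) gives $d_{k+1}^2\le C\varepsilon$, so (H) holds at $k+1$. The same argument applies at $k+2$. In particular, $\sum_{j=k_0}^{k+1}\gamma_j\le2\varepsilon$. Summing (S.16) and using (S.14),
$$D_{k+1}+c\sum_{j=k_0}^kd_j^2\le D_{k_0}+C'(k+2)\nu+C\varepsilon\Big(1+\sum_{j=k_0}^kd_j^2\Big).$$
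For small $\varepsilon$ and $c_0$, this gives
$$D_{k+1}+\frac c2\sum_{j=k_0}^kd_j^2\le D_{k_0}+1\le\bar D.$$
The induction therefore continues, and $\sum_jd_j^2\le C'$.

Finally, $G_j\le C'(d_j^2+\nu+\mathcal E_j)$. So the nonnegative, nonincreasing sequence $G_j+C'\nu$ has sum at most $C'$ over the stated range, and its $k$th term is at most $C'/(k+1)$. Then (S.16) bounds $(k+1)d_k^2$. Summation by parts bounds $\sum_j(j+1)\gamma_j$. ∎

By (S.15), $\operatorname{Ave}\gamma_k\le C'K^{-2}$, and $d_k^4\le C'K^{-2}$ for $k>K/2$. Theorem 1 follows from (S.14), the case $K<2k_0$ being trivial. ∎

The constants are now fixed. From here on, $\lesssim$, $O(\cdot)$, $c$ and $C$ may depend on all of them.

### S3. Proofs of Theorem 2 and Corollary 1

Without a penalty, Lemma 5 applies with $s=p$ and the nominal value $\theta=C_\theta\epsilon_n$. Let $\tilde\psi_\xi$ be the vector with entries $\psi_\xi(e_j,-H_{e_j})$, where $e_j$ are the coordinate vectors. Then $\tilde\psi_{\xi_*}$ is the efficient score.

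For $k>K/2$, $\beta_k$ is in the interior of the $\ell_1$ ball. So (S.5) applies to small multiples of these directions with either sign, and gives $\|\mathbb P_n\tilde\psi_{\xi_k}\|_2\lesssim\gamma_k^{1/2}$. Lemma 1 gives $P\tilde\psi_{\xi_k}=-\mathcal Ib_k+O(d_k^2)$. Since $d_k\to0$, (S.2) gives
$$(\mathbb P_n-P)(\tilde\psi_{\xi_k}-\tilde\psi_{\xi_*})=o_P(n^{-1/2})$$
uniformly over these $k$. Hence
$$\mathcal Ib_k=\mathbb P_n\tilde\psi_{\xi_*}+O(\gamma_k^{1/2}+K^{-1})+o_P(n^{-1/2}).$$
Both the average and the minimum of $\gamma_k^{1/2}$ are $O(1/K)=o(n^{-1/2})$. Since $\alpha$ is arbitrary, Lindeberg's theorem proves Theorem 2.

For the corollary, Theorem 1 gives $\|\hat\beta_K-\beta_*\|_\infty=o_P(t_n)$, so the selection is consistent. The true submodel inherits Conditions 1–3, and Theorem 2 applies to it. ∎

### S4. Proof of Theorem 3

Fix $t'<\tau$. On $[0,t']$, write
$$\log(\lambda_{k+1}/\lambda_k)=v_k+\varrho_k,\qquad\text{where now }v_k=\log(\bar N_k/\bar S_{k+1}).$$
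By Lemma 2(iii), $|\varrho_k|\lesssim\epsilon_n$.

**Lemma 6.** *Let $z_k(t)=|u_k(t)|+d_k+d_{k+1}$. On $[\zeta,t']$, we have $|v_k|\lesssim d_k+d_{k+1}$ and $|v_k'|\lesssim z_k$. Moreover, for some function $\tilde A_k\asymp1$,*
$$v_k''=\tilde A_ku_k'+O(z_k),\tag{S.17}$$
$$\bar N_kv_k'=\mathcal Au_k+O\big(u_k^2+d_k^2+|v_k|+\|b_k\|_Z+\|b_{k+1}\|_Z\big).\tag{S.18}$$

*Proof.* The function $\bar S_*$ has two bounded derivatives. The difference $\bar S_{k+1}-\bar S_*$ and its first two derivatives are $O(\|b_{k+1}\|_Z)$. Also
$$(\bar N_k-\bar S_*)'(t)=E\int\{\bar qF_*(w_k-w_*)\}(t,y)\,dy-E\int\{\bar qF_*(w_k-w_*)\}(x,t)\,\mathfrak m(dx).$$
On $\Xi$, $w$ is a smooth function of $\beta^\top Z$ and $\Lambda(x,y]$. Its derivative $\dot w$ in the second argument is negative and of exact order one. Taylor expansion gives the first two bounds and (S.18).

Now differentiate the display once more. The derivatives of $\bar qF_*$ contribute $O(z_k)$. Up to $O(z_k)$, the derivatives of $w_k-w_*$ contribute $u_k'(t)$ times the sum of the two integrals of $\bar qF_*|\dot w_k|$. This coefficient is of exact order one by Condition 3, which proves (S.17). ∎

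Consider the model of Theorem 3. Its constants in Conditions 1–3 do not depend on $\Omega=\Gamma\sqrt K$. On $[1,3/2]$ we have $\log\lambda_k=\phi_k+O(K/\sqrt n)$, where $\phi_k=\sum_{j<k}v_j$. By Lemma 6 and (S.15),
$$\|\phi_k'\|_{[1,3/2]}\lesssim\sqrt K.\tag{S.19}$$
In what follows, $K/2<k\le K+1$.

*The oscillation is not learned.* By (S.19), on at least half of the periods of $\cos(\Omega t)$ in $[1,3/2]$, $\lambda_k$ is constant up to a factor $1+O(1/\Gamma)+o(1)$. On such a period, test $u_k'$ against two smooth bumps of the same shape, one where the cosine is positive and one where it is negative.

The two resulting averages of $\lambda_*$ have a ratio bounded away from one. If the integral of $u_k^2$ over the period were at most $\delta\Omega^{-3}$, integration by parts would put the averages of $\lambda_k$ within $O(\sqrt\delta)$ of them. This is impossible for large $\Gamma$ and small $\delta$. Summing over periods,
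$$\|u_k\|^2\ge c/(\Gamma^2K).\tag{S.20}$$

*Uniform convergence.* For any fixed $\Gamma_2$, (S.15) gives a point of $[1,1+\Gamma_2/K]$ at which $u_k^2\lesssim1/\Gamma_2$. We have $\phi_k(1)=\log\Lambda_k(1)+o(1)=O(1)$. So by (S.19), $\lambda_k$ is bounded on that interval by a constant depending on $\Gamma_2$. It follows that $u_k(1)\to0$. Since $\Lambda_k$ is monotone, and linear on $[0,1]$, we conclude that $\Lambda_k(t)\to t$ uniformly on compact subsets of $[0,2)$.

*The error in the baseline biases the score.* Put
$$\varpi(x,z)=\frac{e^{2z}}{\exp(xe^z)-1},\qquad H(x)=\frac{xE\{Z\varpi(x,Z)\}}{E\varpi(x,Z)},\qquad \psi_\xi=\psi_\xi(1,-H).$$
The function $H$ is smooth with bounded derivative. Also $\varpi(x,Z)\{Zx-H(x)\}=Z\kappa(x)$ for a positive continuous function $\kappa$. At $\beta=\beta_*$, direct calculation gives
$$P\psi_\xi=-\frac12\int_1^2\kappa(\Lambda(t))\int_0^{u(t)}\big(e^{ey}-e^{y/e}\big)\,dy\,dt\le-c\|u\|^2.$$
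The derivative of $P\psi_\xi$ in $\beta$ is $-\mathcal I+O(d)$. By Lemma 5, $\operatorname{Ave}|b_k|d_k=o(1/K)$. Lemma 2(ii) and (S.20) therefore give
$$\operatorname{Ave}\mathbb P_n\psi_{\xi_k}\le-\mathcal I\operatorname{Ave}b_k-c/(\Gamma^2K)+o(1/K).\tag{S.21}$$

*The averaged score is negligible.* We have
$$\mathbb P_n\psi_{\xi_k}=\mathbb P_n\int_0^U\{Z-H'(\Lambda_k(t))\}(\Delta w_k\lambda_k-\iota_k)\,dt.$$
Replace $H'(\Lambda_k(t))$ by $H'(t)$. By (S.4), the change is at most
$$C\gamma_k^{1/2}\Big[\int\{H'(\Lambda_k)-H'(t)\}^2(N_k+S_k)\,d\Lambda_k\Big]^{1/2}=o(\gamma_k^{1/2}).$$
Here we used the uniform convergence above. Near $t=2$ we used the bound $N_k+S_k\lesssim\mathbb P_n(U\ge t)$ and Lemma 2(iv).

By the first-order conditions of the M-step, the modified score equals $Y_{k+1}-Y_k$, where
$$Y_k=\mathbb P_n\int_0^U\{Z-H'(t)\}\iota_k\,dt.$$
Since $\beta_k\to\beta_*$ and $\Lambda_k(t)\to t$, all these $Y_k$ agree up to $o(1)$. The sum telescopes, so $\operatorname{Ave}\mathbb P_n\psi_{\xi_k}=o(1/K)$. Together with (S.21), this proves the theorem. ∎

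### S5. Proof of Theorem 4

All integrals and function norms below are over $I=[t_1,t_2]$, apart from the integral in $\mathcal A$. Put $\delta_n^2=1/(nh)+\epsilon_n^2$.

*Step 1: splitting the noise.* Partition $I$ into equal cells of length of order $h$. Let $\varrho_k^\circ$ be the piecewise linear interpolant of $\varrho_k$ on this partition. We claim that, with probability at least $1-\alpha$, for all $k\le K$,
$$\|(\varrho_k^\circ)'\|\lesssim\delta_n,\qquad \|\varrho_k-\varrho_k^\circ\|\lesssim h\delta_n,\qquad \|\varrho_k-\varrho_k^\circ\|_\infty\lesssim1/K.\tag{S.22}$$
The functions $\bar N$ and $\bar S$ are Lipschitz and bounded below on $I$. Given the upper limit on $K$, it suffices to show that the oscillations $o_j$ of $N-\bar N$ and $S-\bar S$ over the cells satisfy, uniformly on $\Xi$,
$$\sum_jo_j^2\lesssim\frac1n+h\epsilon_n^2,\qquad \max_jo_j^2\lesssim\frac{h\log(pn)}n.\tag{S.23}$$

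An increment within cell $j$ is a sum of at most two terms of the form $(\mathbb P_n-P)[\varphi_\xi1\{x_j\le X<x_j'\}]$. Here $X$ is $L$, $R$ or $U$, $x_j$ is the left end of the cell, and $\varphi_\xi$ is a function of the type treated in Lemma 2. Symmetrize, and condition on the data. Outside an event of exponentially small probability, every cell contains $O(nh)$ values of $X$.

Fix a unit vector $(a_j)$, and consider the supremum over $\xi$ and $(x_j')$ of the $a$-weighted sum of these terms. Vector contraction and Doob's inequality bound its mean by
$$C\big\{(h/n)^{1/2}\|a\|_1+h^{1/2}\epsilon_n\big\}.$$
By bounded differences, its deviations are sub-Gaussian with variance proxy $O(h/n)$. Taking the maximum over a $1/2$-net of the sphere, which has $e^{O(1/h)}$ points, gives the first bound in (S.23). Taking the maximum over coordinate vectors gives the second.

Let $X_k=\log(\lambda_k/\lambda_*)$. Let $\phi_0(t)$ be the average of $X_0$ over $[t,t+h]$, and define $\phi_{k+1}=\phi_k+v_k+\varrho_k^\circ$. Put $\mathcal R=1+\omega(h)/h+K\delta_n$. By (S.22),
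$$\|\phi_0'\|\lesssim\mathcal R,\qquad \|X_k-\phi_k\|\lesssim h\mathcal R,\qquad \|X_k-\phi_k\|_\infty\lesssim1.\tag{S.24}$$

*Step 2: an energy bound for the log hazard.* Let $\chi(t)=(t-t_1)(t_2-t)$ and $\Phi(x)=x(e^x-1)$. Define
$$E_k=\int\chi^4(\phi_k')^2,\qquad \Pi_k=\int\chi^4\Phi(X_k).$$
Lemma 3(ii) and (S.24) give $\int|\phi_k|\lesssim1$. So $|\phi_k|\lesssim1$ at some point in the middle third of $I$. Integrating $\phi_k'$ from that point gives $\chi^2|\phi_k|\lesssim1+E_k^{1/2}$.

Since $u_k'=\lambda_*(e^{X_k}-1)$, integration by parts and (S.17) give
$$\int\chi^4\phi_k'v_k'\le-\int\chi^4\tilde A_k\lambda_*\phi_k(e^{X_k}-1)+C\int\chi^3|\phi_k|z_k.$$
When $|X-\phi|$ is bounded, we have the elementary inequalities
$$\phi(e^X-1)\ge\tfrac12\Phi(X)-C(X-\phi)^2,\qquad \frac{\phi^2}{1+|\phi|}\lesssim\Phi(X)+(X-\phi)^2.$$
Also, for any $\varepsilon>0$,
$$\chi^3|\phi|z\le\varepsilon\,\frac{\chi^4\phi^2}{1+|\phi|}+\varepsilon^{-1}\chi^2(1+|\phi|)z^2.$$
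Expand $E_{k+1}$ and take $\varepsilon$ small. This gives
$$E_{k+1}+c\,\Pi_k\le E_k+C(1+E_k^{1/2})(\|z_k\|^2+\delta_n)+Ch^2\mathcal R^2.$$
By (S.15), $\sum_{k\le K}(\|z_k\|^2+\delta_n)\lesssim\mathcal R$. Since $Kh^2=1$, summing gives $\max_kE_k\lesssim\mathcal R^2+\mathcal R\max_kE_k^{1/2}$. So $\max_kE_k\lesssim\mathcal R^2$, and hence
$$\sum_{k\le K}\Pi_k\lesssim\mathcal R^2.\tag{S.25}$$

*Step 3: the nonlocal terms.* Put
$$e_k^2=\gamma_k+\gamma_{k+1}+d_k^4+d_{k+1}^4+s\theta^2+\delta_n^2.$$
By Lemma 5, $\|b_k\|_Z+\|b_{k+1}\|_Z\lesssim e_k$ for $k\ge k_0$, and
$$\sum_{k\le K}(k+1)e_k^2\lesssim\mathcal R^2+K^2s\theta^2.\tag{S.26}$$
For fixed $t$, choose $H$ with $H\circ\Lambda_*=\mathcal A^{-1}A_1(t,\cdot)$. Apply (S.5) to $(0,\pm H)$, and then Lemmas 1(ii) and 2(ii). This gives
$$\Big|\int_\zeta^\tau A_1(t,y)u_k(y)\,dy\Big|\lesssim e_k.$$
By monotonicity and (S.15), $\sup_I|u_k|$ is as small as we wish for all $k$ beyond some constant $k_1\ge k_0$. For such $k$, (S.18) therefore gives
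$$u_kv_k'\ge cu_k^2-C(v_k^2+e_k^2).\tag{S.27}$$

By (S.4), $\int\lambda_kv_k^2\lesssim e_k^2$. Where $X_k\ge-1$, $\lambda_k$ is bounded below. Where $X_k<-1$, we have $\Phi(X_k)\ge c$, and we use $v_k^2\lesssim1/(k+1)$. Hence
$$\int\chi^4v_k^2\lesssim e_k^2+\Pi_k/(k+1).\tag{S.28}$$

*Step 4: a local entropy bound.* Let
$$\mathcal H_k=\int\chi^6\lambda_*(e^{X_k}-1-X_k),$$
so that $\mathcal H_k\lesssim\Pi_k$. For $k\ge k_1$, Taylor expansion gives
$$\mathcal H_{k+1}-\mathcal H_k\le\int\chi^6u_k'(v_k+\varrho_k^\circ)+\int\chi^6u_k'(\varrho_k-\varrho_k^\circ)+Ce_k^2.$$
Integrate the first term by parts. By (S.22), (S.27) and (S.28), it is at most
$$-c\int\chi^6u_k^2+C\{e_k^2+\Pi_k/(k+1)\}.$$
For the second term, use $|u_k'|\lesssim\Phi(X_k)^{1/2}+\Phi(X_k)$. By (S.22), that term is at most
$$C\big(h\delta_n\Pi_k^{1/2}+\Pi_k/K\big)\lesssim\delta_n^2+\Pi_k/K.$$
Therefore
$$\mathcal H_{k+1}-\mathcal H_k+c\int\chi^6u_k^2\le C\{e_k^2+\Pi_k/(k+1)\}.$$
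Multiply by $k+1$ and sum. By (S.25) and (S.26),
$$K\mathcal H_K+\sum_{k_1\le k\le K}(k+1)\int\chi^6u_k^2\lesssim\mathcal R^2+K^2s\theta^2.$$
Finally, $\chi$ is bounded below on $I'$, and $\lambda_*(e^{X_K}-1-X_K)\ge(\sqrt{\lambda_K}-\sqrt{\lambda_*})^2$. Dividing by $K^2=h^{-4}$ proves the theorem. ∎
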